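\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}

\title{\bf What Kullback--Leibler Edge Signals Determine about Directed Trees with Compositional Nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang, Mallick and Ni learn a directed tree of compositions from pairwise Kullback--Leibler edge signals. They prove consistency when every true edge has a larger signal than every other ordered pair. We determine what survives without this separation assumption. For two nodes, every law whose signals favor one direction has a twin, with the same dimensions and signals, in which the opposite direction is true and identifiable. Some pairs of signals occur only under the direction that they disfavor. Thus, whenever two unequal signals determine the direction, the score prefers the wrong one. For a connected true tree, we prove three families of linear inequalities among the signals. With unrestricted node dimensions, the first two characterize the possible strict rankings of the signals. If only the root branches, the three families exactly describe the closure of the set of signal matrices. The connected trees that can uniquely optimize the score are exactly the elimination trees of the true skeleton. Each occurs with two-part compositions, and the estimator can miss all but at most one skeleton edge at every penalty level. The inequalities also give a valid orientation rule and, when the first family is strict, a consistent skeleton estimator with no penalty.
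\end{abstract}

\section{Introduction}

Many studies record several compositions on each subject, such as the microbial profiles of different body sites. \citet{zmn}, henceforth ZMN, proposed to connect such compositions by a directed tree. In their model, the conditional mean of a child is a stochastic matrix applied to its parent, as in the regression of \citet{fiksel}. Each candidate edge receives a \emph{signal}, the reduction in Kullback--Leibler (KL) risk that it achieves. The estimated tree maximizes the penalized sum of its signals. Unlike the mutual informations used by \citet{chowliu}, these signals are asymmetric, and ZMN use the asymmetry to orient edges.

Their consistency theorem and finite-sample bound assume that a threshold separates the signals of the true edges from all the others. The others include the reversed edges, so the assumption already says that the stronger direction is the true one. Their identifiability proposition suggests that much less should suffice, since it asks only for non-degenerate transition matrices. How far the theory can be extended therefore depends on which signals a given tree can produce.

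Related questions have been studied for scalar nodes. \citet{jakobsen} prove consistency of a directed tree search under additive Gaussian noise. Least-squares scores depend on the scales of the variables and can select a wrong graph \citep{loh,reisach}, and \citet{seng} steer them toward chosen graphs, mainly on three nodes. \citet{mesters} orient linear models with mean-independent noise through the nonlinearity of reverse regressions. We use that device to make one of our examples identifiable.

In information theory, the mutual informations of a Markov chain are described by the nonnegative measure of \citet{kawabata}. Besides data processing, they obey a four-term inequality emphasized by \citet{capela}. The signals of ZMN are instead examples of the predictive information of \citet{xu}, who also use it to learn directed trees. Predictive information restricts the class of predictors and can violate data processing. To our knowledge, neither the attainable signals nor the attainable outputs of the compositional tree search have been characterized.

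In this paper, we give three sharp limits. First, the two signals of a pair of nodes can never rule out the weaker direction, although they can rule out the stronger one (Theorem~\ref{thm:twin}). Second, the signals of a connected tree satisfy three families of inequalities, two of which depend on the orientation (Theorem~\ref{thm:ineq}). With unrestricted dimensions, these are the only constraints on strict rankings for any such tree. Up to closure, they are the only constraints on values when only the root branches (Theorem~\ref{thm:complete}). Third, the connected trees that can uniquely optimize the score are the elimination trees of the true skeleton, whatever the true orientation (Theorem~\ref{thm:limits}).

Section~\ref{sec:method} states these results. Section~\ref{sec:alg} derives recovery rules that need no separation, Section~\ref{sec:ex} gives two small examples, and Section~\ref{sec:disc} lists what remains open. The proofs are in the appendices.

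\section{Method}\label{sec:method}

\subsection{Score Function and Edge Signals}

Let $X_j$ be a random probability vector with $d_j$ parts and mean $\mu_j$, for $j=1,\dots,p$ and $p\ge2$. In a directed forest $T$, each node $j$ has at most one parent $\pi_j$. We reserve the word \emph{tree} for a connected forest. Its \emph{skeleton} is the underlying undirected graph. A node is \emph{between} $j$ and $k$ if it is an interior node of the skeleton path joining them. No node is its own ancestor or descendant. Logarithms are natural.

ZMN predict $X_j$ by $\omega_0\eta+\omega_1MX_k$. This equals $AX_k$ for the column-stochastic matrix $A=\omega_0\eta\one^\top+\omega_1M$, and every column-stochastic matrix has this form. We call such matrices \emph{stochastic}.

\begin{definition}[Model]
The model $\M(T)$ consists of the laws that are Markov with respect to $T$ and satisfy, at every non-root node,
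\[
\E[X_j\mid X_{\pi_j}]=A_jX_{\pi_j},
\]
where $A_j$ is stochastic and $A_jX_{\pi_j}$ is not almost surely constant. A law \emph{identifies} $T$ if it belongs to $\M(T)$ and to the model of no other forest.
\end{definition}

Non-constancy implies the non-degeneracy condition of ZMN. It is convenient to draw one \emph{read} $Z_j$ from each composition. Given all the compositions, the reads are independent and $Z_j$ has law $X_j$. The signal of the edge $k\to j$ (ZMN, Definition~1) is then
\begin{equation}\label{eq:signal}
\delta_{jk}=\max_{A\text{ stochastic}}\ \E\log\frac{(AX_k)_{Z_j}}{(\mu_j)_{Z_j}}.
\end{equation}
The maximum exists by compactness and Fatou's lemma. Up to a constant, the score of a candidate forest $U$ at penalty $\alpha\ge0$ is
\[
S(U;\alpha)=\sum_{k\to j\text{ in }U}(\alpha-\delta_{jk}).
\]
The estimator minimizes the sample score, which uses the signals $\widehat\delta_{jk}$ of the empirical law. Assumption~1 of ZMN bounds the predictions below by some $\epsilon_0>0$. This amounts to a floor $\epsilon_0$ on the entries of $A$. We impose no floor unless we say so.

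\begin{lemma}[Basic Properties]\label{lem:basic}
Let $I$ denote mutual information.
\begin{enumerate}
\item[(a)] $I(Z_j;Z_k)\le\delta_{jk}\le I(Z_j;X_k)$. The second inequality is an equality if $\E[X_j\mid X_k]=AX_k$ for a stochastic $A$.
\item[(b)] A floor $\epsilon_0<1/d_j$ lowers $\delta_{jk}$ by at most $-\log(1-d_j\epsilon_0)$. With or without a floor, $\delta_{jk}$ is weakly continuous in the law for fixed dimensions. In particular, $\widehat\delta_{jk}\to\delta_{jk}$ almost surely under i.i.d.\ sampling.
\end{enumerate}
\end{lemma}

\begin{proof}
The upper bound and its equality case are Gibbs' inequality. For the lower bound, take $A_{rc}=\Pr(Z_j=r\mid Z_k=c)$ and use $\log(AX_k)_r\ge\sum_c(X_k)_c\log A_{rc}$.

For (b), replace $A$ by $(1-d_j\epsilon_0)A+\epsilon_0\one\one^\top$. With a positive floor, the signal is the entropy of $\mu_j$ plus a supremum of expectations of uniformly bounded, uniformly Lipschitz functions. It is therefore weakly continuous. The signal without a floor is its uniform limit as $\epsilon_0\to0$.
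\end{proof}

\subsection{Identifiability}

\subsubsection{Two Nodes}

The score prefers $1\to2$ to $2\to1$ exactly when $\delta_{21}>\delta_{12}$.

\begin{theorem}[Reversed Twins]\label{thm:twin}
\leavevmode
\begin{enumerate}
\item[(a)] Let $(X_1,X_2)$ have any law with $\delta_{21}>\delta_{12}$. There is a law on the same two simplices that has exactly the same two signals and identifies $2\to1$.
\item[(b)] For every $d_1=d_2\ge2$, there is a pair of values $\delta_{21}>\delta_{12}$ that occurs in $\M(2\to1)$ but does not occur in $\M(1\to2)$ with these dimensions.
\end{enumerate}
\end{theorem}

Consequently, if two unequal signals and the dimensions are compatible with only one direction, that direction is the one the score rejects. Part (b) shows that this case arises.

To prove (a), we replace $X_2$ by one of its reads and $X_1$ by its conditional mean given that read. The new law follows $2\to1$, yet its signals favor $1\to2$ at least as strongly as before. Two continuous deformations restore the original values. Appendix~\ref{app:twin} gives the details.

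\begin{remark}[Relation to the results of ZMN]
Proposition~1 of ZMN asserts that distinct trees have distinct scores under non-degeneracy. This fails when both compositions take values in the vertices of their simplices, since Lemma~\ref{lem:basic}(a) then gives $\delta_{12}=\delta_{21}$. Theorem~\ref{thm:twin} shows that excluding ties does not make the score identify the direction. Their consistency theorem is not contradicted, because the twin violates signal separation.
\end{remark}

\subsubsection{General Trees}

With three or more nodes, the tree imposes linear constraints on the signals.

\begin{theorem}[Signal Inequalities]\label{thm:ineq}
Let $T$ be a tree. Every law in $\M(T)$ satisfies
\begin{align}
\delta_{jk}&\le\delta_{jl}&&\text{if $l$ is between $j$ and $k$},\tag{I1}\\
\delta_{jk}&\le\delta_{lk}&&\text{if $l=\pi_j$ is between $j$ and $k$},\tag{I2}\\
\delta_{ji}-\delta_{jk}&\le\delta_{li}-\delta_{lk}&&\text{if $l=\pi_j$ and $i$ is an ancestor of $l$ between $l$ and $k$}.\tag{I3}
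\end{align}
\end{theorem}

When $k$ is an ancestor of $j$, all the signals involved are mutual informations. The statements then reduce to data processing and the four-term inequality of \citet{capela}. For other $k$, the regression on $X_k$ is generally misspecified, and the proof in Appendix~\ref{app:ineq} uses the closure of stochastic matrices under products. Family (I1) depends only on the skeleton, while (I2) and (I3) also depend on the root.

The next theorem is a converse. Matrices are indexed by ordered pairs of distinct nodes.

\begin{theorem}[Completeness]\label{thm:complete}
Let $T$ be a tree, and allow arbitrary finite dimensions $d_j$.
\begin{enumerate}
\item[(a)] If a positive matrix $D$ satisfies (I1) and (I2), then some law in $\M(T)$ has $D_{jk}\le\delta_{jk}\le p^2D_{jk}$ for all $j\ne k$. A strict ranking of the $p(p-1)$ signals occurs in $\M(T)$ if and only if it respects (I1) and (I2).
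\item[(b)] Suppose that every non-root node has at most one child. Then the closure of the set of signal matrices of $\M(T)$ is the cone of nonnegative matrices satisfying (I1)--(I3).
\end{enumerate}
\end{theorem}

Part (b) covers a path with any choice of root. For a path skeleton it therefore decides, up to closure, which roots are compatible with a given signal matrix.

The proof, in Appendix~\ref{app:complete}, separates the two roles of a node. A group of parts with very small total mass contributes almost nothing to the loss of its own node. It can still predict another node well, because its mass then enters only through a logarithm.

\subsection{Estimation Theories}

We now describe what the estimator can converge to when separation fails. The answer uses a notion from sparse matrix factorization \citep{liu}.

\begin{definition}[Elimination Tree]
An elimination tree of an undirected tree is built recursively. Choose any node as the root and delete it. Build an elimination tree of each remaining component, and make the roots of these trees the children of the deleted node.
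\end{definition}

Every rooting of the skeleton is an elimination tree, but there are usually many more. For a path on $p$ nodes they are the $\binom{2p}{p}/(p+1)$ binary search trees.

\begin{theorem}[Possible Limits of the Estimator]\label{thm:limits}
Let $T$ be a tree.
\begin{enumerate}
\item[(a)] Suppose that $U$ is the unique minimizer of $S(\cdot\,;\alpha)$ for some law in $\M(T)$ and some $\alpha\ge0$. Then each component of $U$ is an elimination tree of a subtree of the skeleton of $T$. If $U$ has any edges, at least one of them lies in that skeleton.
\item[(b)] Let $U$ be any elimination tree of the skeleton of $T$. There are $\alpha_0>0$ and a law with the following properties. It identifies $T$, all $d_j$ equal $2$, and all entries of the matrices $A_j$ are at least $1/4$. For every $\alpha\ge0$, each minimizer of the score is a subgraph of $U$, and it equals $U$ when $\alpha\le\alpha_0$.

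Under i.i.d.\ sampling, almost surely the same holds for the sample score for all large $n$, simultaneously in $\alpha$. These conclusions also hold with any floor $\epsilon_0\le1/4$.
\end{enumerate}
\end{theorem}

Part (a) follows from (I1) by exchanging parents. For (b), the variability of a node is made to increase rapidly with its depth in $U$; see Appendix~\ref{app:limits}. These laws satisfy the boundedness and sampling assumptions of ZMN. Because the conclusion is simultaneous in $\alpha$, it covers cross-validation and every other data-driven penalty.

\begin{corollary}[Worst-Case Recovery]\label{cor:one}
For every tree $T$ there is a law with two-part nodes that identifies $T$ and has the following property. Almost surely, for all large $n$ and every penalty, the estimate contains at most one edge of the true skeleton.
\end{corollary}

\begin{proof}
Delete leaves $v_1,v_2,\dots$ of the skeleton one at a time. The path $v_1\to\dots\to v_p$ is an elimination tree. For $i\le p-2$, the tree left after deleting $v_i$ has at least two leaves, and only one of its nodes is adjacent to $v_i$. We can therefore choose $v_{i+1}$ not adjacent to $v_i$. Only the last edge of the path then lies in the skeleton. Apply Theorem~\ref{thm:limits}(b).
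\end{proof}

By Theorem~\ref{thm:limits}(a), no nonempty unique population minimizer does worse.

\section{Structure Learning without Separation}\label{sec:alg}

The failure in Corollary~\ref{cor:one} comes from adding signals that belong to different target nodes. Comparing signals with a common target avoids it. Call a pair $\{j,k\}$ \emph{unblocked} if no third node $l$ satisfies both $\delta_{jl}>\delta_{jk}$ and $\delta_{kl}>\delta_{kj}$. This is an asymmetric version of the relative neighborhood graph of \citet{toussaint}.

\begin{proposition}[Recovery Rules]\label{prop:rule}
Let $T$ be a tree and let the law belong to $\M(T)$.
\begin{enumerate}
\item[(a)] Every skeleton edge is unblocked. If all inequalities (I1) are strict, no other pair is unblocked, and the unblocked pairs of $\widehat\delta$ almost surely form the skeleton for all large i.i.d.\ samples.
\item[(b)] The inequalities (I1) are strict if all signals are positive and, for each non-root node, the conditional support given its parent almost surely affinely spans its simplex.
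\item[(c)] Let $\{j,l\}$ be a skeleton edge, with $l$ between $j$ and $k$. If $\delta_{jk}>\delta_{lk}$, then $j$ is the parent of $l$.
\end{enumerate}
\end{proposition}

\begin{proof}
If $\{j,k\}$ is an edge and $l$ is a third node, then either $k$ is between $j$ and $l$, or $j$ is between $k$ and $l$. By (I1), $\delta_{jl}\le\delta_{jk}$ or $\delta_{kl}\le\delta_{kj}$. If $\{j,k\}$ is not an edge, any node between them blocks it under strict (I1). Strict inequalities pass to $\widehat\delta$ by Lemma~\ref{lem:basic}(b). Part (c) is the contrapositive of (I2). Part (b) is proved in Appendix~\ref{app:ineq}.
\end{proof}

The support condition allows exact zeros. For example, it holds for multinomial proportions with positive cell probabilities. Rule (c) makes the endpoint that is better predicted from $k$ the \emph{parent}, whereas the score makes the endpoint that is better predicted by the other one the child.

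\section{Numerical Examples}\label{sec:ex}

The following family is also used in Appendix~\ref{app:limits}. Let the root carry a uniform sign. Obtain each other sign $\sigma_j$ from $\sigma_{\pi_j}$ by an independent random flip. The correlation $\rho_{jk}$ of two signs is the product of the edge correlations on their path. For amplitudes $a_j\in(0,1]$, set
\begin{equation}\label{eq:sign}
\xi_j=a_j\sigma_j,\qquad X_j=\tfrac12(1+\xi_j,\,1-\xi_j).
\end{equation}
Then $\E[\xi_j\mid\xi_k]=b\,\xi_k$ with $b=a_j\rho_{jk}/a_k$. If $0\le b\le1$, this is a stochastic regression with entries $(1\pm b)/2$, and Lemma~\ref{lem:basic}(a) gives
\begin{equation}\label{eq:F}
\delta_{jk}=F(a_j\rho_{jk}),\qquad F(x)=\tfrac{1+x}2\log(1+x)+\tfrac{1-x}2\log(1-x).
\end{equation}
The function $F$ is strictly increasing, and $x^2/2<F(x)<x^2$ on $(0,1]$. The table gives rounded population signals for two laws in $\M(1\to2\to3)$.

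\begin{center}\small
\begin{tabular}{cccccccc}
\toprule
$(a_1,a_2,a_3)$&$(\rho_{12},\rho_{23})$&$\delta_{21}$&$\delta_{12}$&$\delta_{32}$&$\delta_{23}$&$\delta_{31}$&$\delta_{13}$\\
\midrule
$(1/5,1,1/2)$&$(1/5,1/2)$&.0201&.0008&.0316&.1308&.0013&.0002\\
$(1,1/4,1/4)$&$(1/2,1/2)$&.0078&$\ge.095$&.0078&.0078&.0020&.0316\\
\bottomrule
\end{tabular}
\end{center}
The one lower bound uses the identity matrix in \eqref{eq:signal}. All other entries use \eqref{eq:F}.

In the first row, the unpenalized score selects $1\to3\to2$, which has the wrong skeleton. The unblocked pairs give the right one. In the second row, every unpenalized minimizer contains $2\to1$. Yet the unblocked pairs and the inequality $\delta_{13}>\delta_{23}$ prove that the tree is $1\to2\to3$.

\section{Discussion}\label{sec:disc}

The separation assumption of ZMN cannot be replaced by non-degeneracy, or even by identifiability of the tree from the law. In the family \eqref{eq:sign}, whenever both regressions are stochastic, the score points toward the more variable composition. This parallels the behavior of least squares described by \citet{reisach}. An estimated direction may still be correct in an application, but the case for it has to come from more than the two signals of that edge.

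Two questions remain open. First, when a non-root node branches, we have characterized only the rankings of the signals and their values up to a factor $p^2$. Further inequalities may hold for such trees. Second, Theorem~\ref{thm:complete} uses very large dimensions, and Theorem~\ref{thm:limits}(b) uses very weak signals when $U$ is deep. It would be useful to know the attainable signal matrices for fixed dimensions, where Theorem~\ref{thm:twin}(b) shows that additional constraints appear.

\appendix

\section{Proof of Theorem~\ref{thm:twin}}\label{app:twin}

Write $e_c$ for the vertices of a simplex and $H$ for entropy.

\paragraph{Part (a): matching the signals.}
Put $a=\delta_{21}$, $b=\delta_{12}$ and $Z=Z_2$. We consider only values $z$ of positive probability. Let $A$ attain $\delta_{21}$, let $c(z)$ maximize $A_{zc}$ over $c$, and define
\[
w_z=\E[X_1\mid Z=z],\qquad w_z^u=(1-u)w_z+ue_{c(z)},\qquad 0\le u\le1.
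\]
Let $P_u$ be the law of $(w_Z^u,e_Z)$. The choice of $c(z)$ and Jensen's inequality give, for every $u$,
\[
\delta_{21}(P_u)\ge\E\log\frac{(Aw_Z^u)_Z}{(\mu_2)_Z}
\ge\E\log\frac{(Aw_Z)_Z}{(\mu_2)_Z}
\ge\E\log\frac{(AX_1)_Z}{(\mu_2)_Z}=a.
\]
The two reads have the same joint law under $P_0$ as under the original law. Since the second node of $P_0$ is vertex-valued, Lemma~\ref{lem:basic}(a) gives $\delta_{12}(P_0)=I(Z_1;Z_2)\le b$. Under $P_1$ both nodes are vertex-valued, so $\delta_{12}(P_1)=\delta_{21}(P_1)\ge a>b$. By continuity, $\delta_{12}(P_u)=b$ for some $u$. Fix this $u$ and write $v_z=w_z^u$.

Now let $X_2'=e_Z$. With probability $1-\tau$ let $X_1'=v_Z$, and otherwise let $X_1'=e_C$, where $C$ is drawn from $v_Z$. For every $\tau$ we have $\E[X_1'\mid X_2']=v_Z$. This is a stochastic regression, and $\delta_{12}$ remains equal to $b$. The signal $\delta_{21}$ is at least $a$ at $\tau=0$ and equals $b$ at $\tau=1$. Hence it equals $a$ for some $\tau<1$.

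For this $\tau$, the vector $v_Z$ is not constant, since otherwise the nodes would be independent and $a=0$. The law therefore belongs to $\M(2\to1)$ and not to the model of the empty graph.

\paragraph{Part (a): identifiability.}
Suppose that $\E[X_2'\mid X_1']=BX_1'$ for a stochastic $B$. We claim that distinct values of $v_Z$ have disjoint supports.

Otherwise two values $v\ne v'$ are both positive at some part $c$. One of them, say $v$, is not a vertex. The event $X_1'=v$ has positive probability and forces $v_Z=v$. Thus $Bv$, and hence $Be_c$, is supported on $\{z:v_z=v\}$. If $v'$ is not a vertex, the same argument shows that $Be_c$ is supported on the disjoint set $\{z:v_z=v'\}$. If $v'=e_c$, then $Be_c=\E[e_Z\mid X_1'=e_c]$ gives that set positive mass. Both cases are impossible, which proves the claim.

A read $Z_1'$ from $X_1'$ therefore determines $v_Z$. Also, $X_1'$ depends on $Z$ only through $v_Z$. It follows that
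\[
b=I(Z_1';Z)\ge H(v_Z)\ge I(X_1';Z)\ge a,
\]
where $H(v_Z)$ is the entropy of the random variable $v_Z$. This contradicts $a>b$.

\paragraph{Part (b).}
Let $d=d_1=d_2$ and $q=0.9$. Define
\[
g(x)=-x\log x-(1-x)\log\frac{1-x}{d-1},\qquad \psi(x)=\log x+g(x).
\]
On $[q,1)$ we have $\psi'(x)=1/x-\log\{x(d-1)/(1-x)\}<0$. Hence $\psi(q)>\psi(1)=0$.

Take $Z$ uniform on $d$ values and $X_2=e_Z$. Let $X_1$ put mass $q$ on part $Z$ and spread the rest evenly over the other parts. This law belongs to $\M(2\to1)$. Using the identity matrix in \eqref{eq:signal},
\[
\delta_{21}\ge\log(dq)>\log d-g(q)=\delta_{12}.
\]

Now take any law in $\M(1\to2)$ with $\delta_{21}\ge\log(dq)$. We show that $\delta_{12}>\log d-g(q)$. Put $y=A_2X_1$, and draw $Z'$ from column $Z_1$ of $A_2$. Given $X_1$, the variables $Z'$ and $Z_2$ are independent with common law $y$. Let $\kappa=\Pr(Z'=Z_2)=\E y_{Z_2}$. By Jensen's inequality,
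\[
\delta_{21}=H(Z_2)+\E\log y_{Z_2}\le H(Z_2)+\log\kappa,
\]
so $\kappa\ge q$. Lemma~\ref{lem:basic}(a), data processing and Fano's inequality give
\[
\delta_{12}\ge I(Z';Z_2)\ge H(Z_2)-g(\kappa)\ge\delta_{21}-\psi(\kappa)\ge\log(dq)-\psi(q)=\log d-g(q).
\]
Equality throughout would force $\kappa=q$ and $y_{Z_2}=q$ almost surely. Every nonzero entry of the probability vector $y$ would then equal $0.9$, which is impossible.\qed

\section{Proofs of Theorem~\ref{thm:ineq} and Proposition~\ref{prop:rule}(b)}\label{app:ineq}

Parts with mean zero can be deleted, so assume that all means are positive. The regression of a node on an ancestor is stochastic, being a product of the matrices $A_j$.

\paragraph{Inequality (I1).}
By iteration, it suffices to treat the case where $l$ is adjacent to $k$. Then $Z_j$ and $X_k$ are independent given $X_l$. If $l=\pi_k$, Jensen's inequality conditional on $(X_l,Z_j)$ gives
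\begin{equation}\label{eq:jensen}
\E\log(AX_k)_{Z_j}\le\E\log(AA_kX_l)_{Z_j},
\end{equation}
and $AA_k$ is stochastic. If $k=\pi_l$, then $l$ is an ancestor of $j$, and
\begin{equation}\label{eq:dpi}
\delta_{jk}=I(Z_j;X_k)\le I(Z_j;X_l)=\delta_{jl}.
\end{equation}

\paragraph{Inequality (I2).}
Let $R_{cr}=(A_j)_{rc}(\mu_l)_c/(\mu_j)_r$. This is the Bayes reversal of $A_j$, and it is stochastic because $\mu_j=A_j\mu_l$. For any stochastic $A$, concavity gives
\[
\log\frac{(RAX_k)_c}{(\mu_l)_c}
=\log\sum_r(A_j)_{rc}\frac{(AX_k)_r}{(\mu_j)_r}
\ge\sum_r(A_j)_{rc}\log\frac{(AX_k)_r}{(\mu_j)_r}.
\]
Multiply by $(X_l)_c$, sum over $c$ and take expectations. The left side is at most $\delta_{lk}$. Since $\E[X_j\mid X_l,X_k]=A_jX_l$, the right side is the objective in \eqref{eq:signal}. Maximizing over $A$ proves (I2).

\paragraph{Inequality (I3).}
Put $y=\E[X_l\mid X_i]$. The Markov property gives $\E[X_l\mid X_i,X_k]=y$ and $\E[X_j\mid X_i,X_k]=A_jy$. Both regressions on $X_i$ are stochastic, so
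\[
\delta_{li}-\delta_{lk}=\min_A\E\,D_{\mathrm{KL}}(y\,\|\,AX_k),\qquad
\delta_{ji}-\delta_{jk}=\min_{A'}\E\,D_{\mathrm{KL}}(A_jy\,\|\,A'X_k).
\]
Take $A'=A_jA$ and apply data processing for the KL divergence.

\paragraph{Strictness.}
Assume the conditions of Proposition~\ref{prop:rule}(b), and suppose that $\delta_{jk}=\delta_{jl}$ with $l$ adjacent to $k$.

If $l=\pi_k$, then \eqref{eq:jensen} is an equality for an optimal $A$. So $(AX_k)_{Z_j}$ is constant given $(X_l,Z_j)$. The support condition forces each row of $A$ to be constant, and then $\delta_{jk}=0$.

If $k=\pi_l$, write $\E[X_j\mid X_l]=BX_l$. Equality in \eqref{eq:dpi} makes $BX_l$ constant given $X_k$. Each row of $B$ is therefore constant, and $\delta_{jl}=0$. Both cases contradict positivity of the signals.\qed

\section{Proof of Theorem~\ref{thm:complete}}\label{app:complete}

We build laws from independent uniform variables shared among nodes, as is customary for Shannon quantities \citep{kawabata}. Here the variables are placed in blocks of very different mass.

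Let $\Omega$ be a finite set of \emph{keys}. Each key $e$ has a length $w(e)\ge0$ and is \emph{born} at one node. Write $w(S)=\sum_{e\in S}w(e)$. Each node $j$ has \emph{blocks} $S_j^0,\dots,S_j^m\subseteq\Omega$, where $m\ge1$. The system is \emph{hereditary} if, for all $j$ and $b$, every key in $S_j^b\setminus S_{\pi_j}^b$ is born at $j$. At the root, $S_{\pi_j}^b$ is read as empty. Define
\begin{equation}\label{eq:G}
G_{jk}=\max_b\,w(S_j^0\cap S_k^b),
\end{equation}
where $b$ ranges over $0,\dots,m$ if $k$ is an ancestor of $j$, and over $1,\dots,m$ otherwise.

\begin{lemma}[Realization]\label{lem:keys}
If the system is hereditary and $G$ is positive, then $G$ is a limit of signal matrices of laws in $\M(T)$.
\end{lemma}

\begin{proof}
\emph{Construction.} Let $\theta\to0$, and put $s=\theta^p$ and $t=\theta s$. Give the keys independent values, with the value of $e$ uniform on a set of size $\lceil\exp\{w(e)/s\}\rceil$. Let $K(S)$ be the tuple of values in $S$, and let $N(S)$ be the number of possible tuples. Then $s\log N(S)\to w(S)$.

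Set $J_j=1$ at the root. At other nodes set $J_j=J_{\pi_j}\beta_j$, with independent Bernoulli$(\theta)$ variables $\beta_j$. If $j$ has depth $h$, put $W_j=s\theta^{-h}J_j$. Then $W_j\le\theta$, $\E W_j=s$ and $\E[W_j\mid J_{\pi_j}]=W_{\pi_j}$.

Node $j$ has one part $(b,\kappa)$ for each block $b$ and each possible value $\kappa$ of $K(S_j^b)$. It also has a spare part $*$. The composition $X_j$ puts mass $W_j$ on $(0,K(S_j^0))$, mass $t$ on $(b,K(S_j^b))$ for each $b\ge1$, and the remaining mass on $*$.

By heredity, $X_j$ is a function of $X_{\pi_j}$, $\beta_j$ and the keys born at $j$. The law is therefore Markov with respect to $T$. Its regression is stochastic: $A_j$ fixes $*$ and sends $(b,\kappa)$ to the conditional law of $(b,K(S_j^b))$ given $K(S_{\pi_j}^b)=\kappa$.

Fix $j\ne k$. Write $Z=Z_j$ and $\Lambda=\log\{(AX_k)_Z/(\mu_j)_Z\}$. Let $\mathcal E$ be the event that $Z$ lies in block $0$; it has probability $s$. Given $\mathcal E$, the keys retain their law and are independent of $J=(J_i)_i$, while $J$ has its law given $J_j=1$. On $\mathcal E$ we have $(\mu_j)_Z=s/N(S_j^0)$.

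\emph{Upper bound.} Uniformly in $A$, the complement of $\mathcal E$ contributes at most
\[
-\log(1-s-mt)+mt\log\{N(\Omega)/t\}=o(1)
\]
to $\E\Lambda$. Now condition on $\mathcal E$ and $J$. Given $K(S_k^b)$, no value of $Z$ has probability above $1/N(S_j^0\setminus S_k^b)$. Since the columns of $A$ sum to one,
\[
\E\big[A_{Z,(b,K(S_k^b))}\mid\mathcal E,J\big]\le\frac1{N(S_j^0\setminus S_k^b)},\qquad
\E\big[A_{Z,*}\mid\mathcal E,J\big]\le\frac1{N(S_j^0)}.
\]
Summing over the nonzero parts of $X_k$ and applying Jensen's inequality gives
\[
\E[\Lambda\mid\mathcal E,J]\le\log\frac{m+2}{s}+\max_b\log N(S_j^0\cap S_k^b),
\]
where $b=0$ is included only if $J_k=1$. If $k$ is not an ancestor of $j$, then $\Pr(J_k=1\mid J_j=1)\le\theta$. Multiplying by $s$ and averaging over $J$ yields $\delta_{jk}\le G_{jk}+o(1)$.

\emph{Lower bound.} Let $b$ attain \eqref{eq:G}. Let the stochastic matrix $A'$ send $(b,\kappa)$ to the conditional law of $(0,K(S_j^0))$ given $K(S_k^b)=\kappa$. Its other columns are arbitrary. Take $A=(1-s)\mu_j\one^\top+sA'$, so that $\Lambda\ge\log(1-s)$ always.

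On $\mathcal E$, block $b$ of $X_k$ has mass at least $t$. This includes the case $b=0$, because $k$ is then an ancestor of $j$ and $J_k=1$. Thus $e^\Lambda\ge tN(S_j^0\cap S_k^b)$ on $\mathcal E$, and
\[
\delta_{jk}\ge\log(1-s)+s\log t+s\log N(S_j^0\cap S_k^b)=G_{jk}+o(1).
\]
For small $\theta$ all signals are positive, so the regressions are non-constant and the law lies in $\M(T)$.
\end{proof}

\paragraph{Part (a).}
Take $m=1$ and $1<\lambda<p/(p-1)$. For each ordered pair $(j,k)$, create a key of length $\lambda D_{jk}$. It is born at the node $o$ closest to the root on the path from $j$ to $k$, endpoints included. Put it in block $0$ along the path from $o$ to $j$, and in block $1$ along the path from $o$ to $k$. This system is hereditary, and $G_{jk}\ge\lambda D_{jk}$.

Suppose that the key $(j,k)$ belongs to one of the intersections defining $G_{j'k'}$. Then $j,j',k',k$ occur in this order on its path, possibly with $j=j'$ or $k'=k$. Moreover, $j'$ is $j$ or an ancestor of $j$. Repeated use of (I2), followed by (I1), gives $D_{jk}\le D_{j'k}\le D_{j'k'}$. Hence, entrywise,
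\[
D<\lambda D\le G\le\lambda p(p-1)D<p^2D,
\]
and Lemma~\ref{lem:keys} gives the required law.

Given a ranking that respects (I1) and (I2), let $r_{jk}$ be the rank of $(j,k)$ in increasing order. The choice $D_{jk}=(2p^2)^{r_{jk}}$ produces signals with that ranking. Necessity is Theorem~\ref{thm:ineq}.

\paragraph{Part (b).}
One inclusion is Theorem~\ref{thm:ineq}. Adding a positive constant to all entries preserves (I1)--(I3). It therefore suffices to obtain $G=D$ for each positive matrix $D$ in the cone.

Let $o$ be the root, and call the paths left after deleting it the \emph{legs}. Write $l\succeq j$ if $l$ is $j$ or a descendant of $j$. For $j\ne o$ and $k\not\succeq j$, define $C_{jk}=D_{jk}-D_{j^+k}$, where $j^+$ is the child of $j$. For a leaf $j$, set $C_{jk}=D_{jk}$. Then
\begin{equation}\label{eq:C}
\sum_{l\succeq j}C_{lk}=D_{jk},\qquad C_{jk}\ge0,\qquad C_{jk}\le C_{ji},
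\end{equation}
where $i$ is any ancestor of $j$ between $j$ and $k$. The second relation is (I2). The third is (I3), or (I1) when $j$ is a leaf.

A \emph{string} is an interval that we cut into keys at the finitely many prefix lengths used below. We make three kinds of assignments. Blocks are empty wherever nothing is assigned.
\begin{enumerate}
\item For $j\ne o$, create a string $Y_j$ of length $C_{j\pi_j}$. Block $0$ of $j$ contains all of it. Block $0$ of an ancestor $i$ contains its prefix of length $C_{ji}$. By \eqref{eq:C}, these prefixes grow along the path from $o$ to $j$. Each key is born at the first node of this path that holds it.
\item For each non-leaf $j$, create a string $R_j$ born at $j$, whose length is the maximum of $D_{jk}$ over descendants $k$. It lies in block $0$ only at $j$. A new block holds all of $R_j$ at $j$, and its prefix of length $D_{jk}$ at each descendant $k$. By (I1), these prefixes shrink away from $j$.
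\item For each leg $\Gamma$ and each node $k'\notin\Gamma\cup\{o\}$, create a new block $(\Gamma,k')$. At $k'$ and its ancestors, it holds the prefix of $Y_l$ of length $C_{lk'}$ for every $l\in\Gamma$. These keys are born at $o$, because $C_{lk'}\le C_{lo}$.
\end{enumerate}
The system is hereditary. We compute \eqref{eq:G} in three cases, using \eqref{eq:C}.

\emph{Case 1: $k$ is an ancestor of $j$.} Block $0$ gives $\sum_{l\succeq j}C_{lk}=D_{jk}$. Another block of $k$ can meet $S_j^0$ only if $k=o$ and the block is $(\Gamma,k')$ with $j\in\Gamma$. It gives $D_{jk'}\le D_{jo}$, by (I1).

\emph{Case 2: $k$ is a descendant of $j$.} The block of $R_j$ gives $D_{jk}$. Another block $b\ge1$ of $k$ can meet $S_j^0$ only if $j=o$ and the block is $(\Gamma,k')$ with $k'\succeq k$. If $c$ is the first node of $\Gamma$, it gives $D_{ck'}\le D_{ok'}\le D_{ok}$, by (I2) and (I1).

\emph{Case 3: $j$ and $k$ lie on different legs.} The only contributing blocks are $(\Gamma,k')$ with $j\in\Gamma$ and $k'\succeq k$. They give $D_{jk'}\le D_{jk}$, with equality at $k'=k$.

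Thus $G=D$, and Lemma~\ref{lem:keys} completes the proof.\qed

\section{Proof of Theorem~\ref{thm:limits}}\label{app:limits}

Let $V_j$ consist of $j$ and its descendants in $U$. Paths, adjacency and connectedness refer to the skeleton of $T$.

\paragraph{Part (a).}
Let $k\to j$ be an edge of $U$, and let $l$ be between $j$ and $k$. If $l\notin V_j$, replacing $k\to j$ by $l\to j$ gives another forest. By (I1), its score is no larger, which contradicts uniqueness. So every node between $j$ and $k$ lies in $V_j$.

By induction from the leaves of $U$, each $V_j$ is connected, and it is adjacent to the parent of $j$ in $U$ if there is one. As $j$ ranges over the children of $k$, the sets $V_j$ partition $V_k\setminus\{k\}$. No two of them are adjacent, since that would create a cycle through $k$. They are therefore the components of $V_k\setminus\{k\}$, as the definition of an elimination tree requires. Finally, if $j$ has a parent but no children in $U$, then $V_j=\{j\}$ and its incoming edge lies in the skeleton.

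\paragraph{Part (b): the signals.}
Let $h(j)$ be the depth of $j$ in $U$, and let $L$ be the largest depth. Define
\[
c_L=\frac12,\qquad c_{h-1}=\frac{c_h^{\,p}}{2p},\qquad s_h=\frac12c_h^{2p}c_{h-1}^2\qquad(1\le h\le L).
\]
Then $c_{h-1}\le c_h^2$ and $c_{h-1}^4\le s_h/(2p)$, and $s_h$ increases with $h$.

Use the family \eqref{eq:sign} on $T$, with $a_j=c_{h(j)}$ and correlation $\min(a_j,a_k)$ on each skeleton edge $\{j,k\}$. For any two distinct nodes, $\rho_{jk}\le\min(a_j,a_k)$. All pairwise slopes therefore lie in $(0,1/2]$, and all regression matrices have entries at least $1/4$. So \eqref{eq:F} holds for every ordered pair, with any floor $\epsilon_0\le1/4$. The signals are positive, and (I1) is strict.

We claim that the following hold for each $h\ge1$.
\begin{enumerate}
\item[(i)] Each edge of $U$ into a node of depth $h$ has signal above $s_h$.
\item[(ii)] Each other edge into a node $j$ of depth $h$ from outside $V_j$ has signal below $s_h/(2p)$. So does each edge into a node of depth less than $h$.
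\end{enumerate}
Let $j$ have depth $h$ and parent $k$ in $U$. Since $U$ is an elimination tree, $V_j\cup\{k\}$ is connected, and every outside neighbor of $V_j$ is an ancestor of $j$ in $U$.

On the path from $j$ to $k$, the last edge has correlation $c_{h-1}$. The other edges, at most $p-2$ in number, have correlation at least $c_h$. Hence $a_j\rho_{jk}\ge c_h^pc_{h-1}$, which proves (i).

A path from $j$ to a node $k'\notin V_j\cup\{k\}$ either uses two edges at $k$ or visits a node of depth at most $h-2$. In both cases $\rho_{jk'}\le c_{h-1}^2$. If $i$ has depth less than $h$, then $a_i\rho_{il}\le a_i^2\le c_{h-1}^2$ for every $l\ne i$. The corresponding signals are below $c_{h-1}^4$, which proves (ii).

\paragraph{Part (b): the minimizers.}
This step uses only (i) and (ii). Let $U'$ minimize the score. We proceed downward from $h=L$, assuming that all nodes of depth greater than $h$ have the same parent in $U'$ as in $U$. A node $j$ of depth $h$ then cannot have its $U'$-parent in $V_j$, because this would create a cycle.

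If $\alpha>s_h/2$, then $U'$ contains no edge listed in (ii), since deleting it would lower the score. Hence $U'\subseteq U$, and we stop.

If $\alpha\le s_h/2$, suppose that some node of depth $h$ lacks its $U$-parent. Give every node of depth $h$ its $U$-parent, and delete all edges into nodes of smaller depth. The result is a subgraph of $U$, and so a forest. Each added edge lowers the score by more than $s_h/2$. Each of the at most $p$ deleted edges raises it by less than $s_h/(2p)$. This contradicts minimality, so the induction continues.

Therefore $U'\subseteq U$ for every $\alpha$, with equality when $\alpha\le\alpha_0:=s_1/2$.

\paragraph{Part (b): identifiability.}
We perturb the law so that it identifies $T$. Let $o$ be the root of $T$, let $b_j$ be the slope of $\xi_j$ on $\xi_{\pi_j}$, and let $\zeta_j$ be independent uniform signs. For $0<\eta<c_0$, put $\xi_o'=\xi_o$ and
\[
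\xi_j'=\begin{cases}
\xi_j+\eta\,\zeta_j\one\{\sigma_o=1\},&\pi_j=o,\\
\xi_j+b_j(\xi_{\pi_j}'-\xi_{\pi_j}),&\text{otherwise}.
\end{cases}
\]
Then $|\xi_j'-\xi_j|\le\eta$, so $\xi_j'$ lies in $[-1,1]$ and has sign $\sigma_j$. Each $\xi_j'$ is a function of $\xi_{\pi_j}'$ and fresh randomness, and $\E[\xi_j'\mid\xi_{\pi_j}']=b_j\xi_{\pi_j}'$. The new law thus belongs to $\M(T)$, with unchanged transition matrices.

By Lemma~\ref{lem:basic}(b), for small $\eta$ it retains (i), (ii), positivity and strict (I1). This holds with no floor and with floor $1/4$. By monotonicity in the floor, (i) and (ii) hold for all floors in between.

Suppose that the new law also belongs to $\M(T')$. Positivity of the signals makes $T'$ connected. By Proposition~\ref{prop:rule}(a), its edges are unblocked, and the unblocked pairs are the skeleton edges of $T$. So the two skeletons agree. If $T'\ne T$, then $T'$ contains $j\to o$ for some child $j$ of $o$ in $T$. But at the three atoms $\xi_j'=a_j-\eta,\ a_j,\ a_j+\eta$, the regression $\E[\xi_o'\mid\xi_j']$ takes the values $a_o,\ -a_o,\ a_o$. It is not affine, so $T'=T$.

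Finally, (i) and (ii) are finitely many strict inequalities. By Lemma~\ref{lem:basic}(b), the sample signals almost surely satisfy them for all large $n$. The preceding analysis of minimizers then applies to the sample score for every $\alpha$.\qed

\begin{thebibliography}{99}

\bibitem[Capela et~al.(2020)]{capela}
Capela, M., C\'eleri, L.~C., Modi, K., and Chaves, R. (2020). Monogamy of temporal correlations: Witnessing non-Markovianity beyond data processing. \emph{Physical Review Research}, 2. arXiv:1910.04236.

\bibitem[Chow and Liu(1968)]{chowliu}
Chow, C.~K. and Liu, C.~N. (1968). Approximating discrete probability distributions with dependence trees. \emph{IEEE Transactions on Information Theory}, 14:462--467.

\bibitem[Fiksel et~al.(2022)]{fiksel}
Fiksel, J., Zeger, S., and Datta, A. (2022). A transformation-free linear regression for compositional outcomes and predictors. \emph{Biometrics}, 78:974--987.

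\bibitem[Jakobsen et~al.(2022)]{jakobsen}
Jakobsen, M.~E., Shah, R.~D., B\"uhlmann, P., and Peters, J. (2022). Structure learning for directed trees. \emph{Journal of Machine Learning Research}, 23. arXiv:2108.08871.

\bibitem[Kawabata and Yeung(1992)]{kawabata}
Kawabata, T. and Yeung, R.~W. (1992). The structure of the $I$-measure of a Markov chain. \emph{IEEE Transactions on Information Theory}, 38:1146--1149.

\bibitem[Liu(1990)]{liu}
Liu, J.~W.~H. (1990). The role of elimination trees in sparse factorization. \emph{SIAM Journal on Matrix Analysis and Applications}, 11:134--172.

\bibitem[Loh and B\"uhlmann(2014)]{loh}
Loh, P.-L. and B\"uhlmann, P. (2014). High-dimensional learning of linear causal networks via inverse covariance estimation. \emph{Journal of Machine Learning Research}, 15:3065--3105.

\bibitem[Mesters et~al.(2026)]{mesters}
Mesters, G., Ribot, A., Seigal, A., and Zwiernik, P. (2026). Causal discovery under mean independence and linearity. arXiv:2605.04381.

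\bibitem[Reisach et~al.(2021)]{reisach}
Reisach, A.~G., Seiler, C., and Weichwald, S. (2021). Beware of the simulated DAG! Causal discovery benchmarks may be easy to game. \emph{Advances in Neural Information Processing Systems}, 34.

\bibitem[Seng et~al.(2022)]{seng}
Seng, J., Ze\v{c}evi\'c, M., Dhami, D.~S., and Kersting, K. (2022). Tearing apart NOTEARS: Controlling the graph prediction via variance manipulation. arXiv:2206.07195.

\bibitem[Toussaint(1980)]{toussaint}
Toussaint, G.~T. (1980). The relative neighbourhood graph of a finite planar set. \emph{Pattern Recognition}, 12:261--268.

\bibitem[Xu et~al.(2020)]{xu}
Xu, Y., Zhao, S., Song, J., Stewart, R., and Ermon, S. (2020). A theory of usable information under computational constraints. \emph{International Conference on Learning Representations}.

\bibitem[Zhang et~al.(2026)]{zmn}
Zhang, S., Mallick, B.~K., and Ni, Y. (2026). Structure learning for directed trees with zero-inflated compositional nodes. arXiv:2605.03178.

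\end{thebibliography}
\end{document}
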